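# The exact price of hyper-sparse aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate with two non-zero coefficients can mimic the best of $M$ functions at the optimal rate $(\log M)/n$. We determine what this sparsity costs in the constant. In Gaussian regression, the smallest residue that $s\ge 2$ non-zero coefficients can guarantee with probability $1-e^{-x}$ is, to first order,
$$
\frac{2\sigma^2}{n}\,\frac{s}{s-1}\big(\sqrt{\log M}+\sqrt x\big)^2\quad\text{if } x\le s^2\log M,\qquad \frac{2\sigma^2}{n}\,\frac{s+1}{s-1}\,(s\log M+x)\quad\text{otherwise.}
$$
The upper bound holds for all $n$, $M$ and $x$, and is attained by a plain average of $s$ elements of the dictionary. Two coefficients thus require exactly twice as many observations as an unconstrained estimator up to $x=4\log M$, after which the factor increases to three. For regression bounded by $b$ on a random design, we prove the same formula with $2b$ in place of $\sigma$ when $x=o(\log M)$ or $x\ge s^2\log M$. We also find the exact constant in expectation in both models.

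## 1 Introduction

### 1.1 Motivations

Let $F=\{f_1,\dots,f_M\}$ be a dictionary. Gaïffas and Lecué (2011) asked how few non-zero coefficients an aggregate $\sum_j\theta_jf_j$ can have and remain optimal, and showed that two are enough. The star algorithm of Audibert (2008) also uses two functions, while one is not enough (Juditsky et al., 2008). Optimality is meant here in the sense of Tsybakov (2003), that is, up to a constant factor. Since the residue is proportional to $1/n$, this factor multiplies the number of observations needed. These results therefore do not say whether discarding all but two functions is free, or whether a third one is worth keeping.

The published lower bounds that we know of do not depend on the number $s\ge2$ of non-zero coefficients. The following upper bounds are known. In Gaussian regression, exponential weights achieve $4\sigma^2(\log M)/n$ in expectation (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008), and $Q$-aggregation achieves $4\sigma^2(\log M+x)/n$ with probability $1-e^{-x}$ (Dai et al., 2012). The greedy $s$-sparse procedures of the latter paper have larger constants. In bounded regression, the progressive mixture achieves $8b^2(\log M)/(n+1)$ in expectation (see Audibert, 2008), and Høgsgaard et al. (2026) obtained twice this value for exponential weights without averaging.

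We show that sparsity costs exactly the factor $s/(s-1)$, until a phase transition at $x=s^2\log M$. Section 2 gives the complete answer in Gaussian regression: Theorem 1 is the upper bound and Theorem 2 the matching lower bound. Already for $s=3$, the leading constant $3\sigma^2$ is smaller than the Gaussian constants quoted above, which were obtained without any sparsity constraint. Section 3 deals with the bounded random design model of Gaïffas and Lecué. The proofs are in Section 4 and rely on the lemmas of the Appendix.

### 1.2 The model

We observe $(X_i,Y_i)_{i=1}^n$ under one of the following assumptions.

**Assumption (G).** The $X_i$ are deterministic and $Y_i=f_0(X_i)+\sigma\xi_i$, where $f_0$ is arbitrary, $\sigma$ is known and the $\xi_i$ are independent standard Gaussian variables. The risk is $R(f)=\|f-f_0\|_n^2$.

**Assumption (B).** The $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ of unknown law, and $|Y|\le b$ and $\max_j\|f_j\|_\infty\le b$. The risk is $R(f)=\mathbb E(Y-f(X))^2$.

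Here $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Under (G) we assume that the vectors $(f_j(X_i))_{i\le n}$ are distinct, since repetitions can be deleted. We write
$$
R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad \mathcal E(f)=R(f)-\min_{1\le j\le M}R(f_j).
$$
Throughout, $M\ge2$ and $s\ge2$ are integers, and
$$
L=\log M,\qquad \gamma=1-\frac1s .
$$
For a tuple $T=(i_1,\dots,i_s)\in\{1,\dots,M\}^s$, with repetitions allowed, we put
$$
g_T=\frac1s\sum_{l=1}^sf_{i_l},\qquad V(T)=\frac1s\sum_{l=1}^s\|f_{i_l}-g_T\|_n^2 .
$$

## 2 The price of sparsity

### 2.1 Aggregation with $s$ coefficients

An *$s$-sparse aggregate* is an estimator, possibly randomized, whose value is a convex combination of at most $s$ elements of $F$. Let $r_s(x)$ be the infimum of the numbers $r$ with the following property: for every dictionary of size $M$, some $s$-sparse aggregate $\tilde f$ satisfies $\mathbb P(\mathcal E(\tilde f)>r)\le e^{-x}$ for every distribution in the model. Define $\bar r_s$ in the same way from the requirement $\mathbb E\,\mathcal E(\tilde f)\le r$. Let $r_*(x)$ be the analogue of $r_s(x)$ for arbitrary estimators.

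**Question 1.** What is $r_s(x)$ to first order, and how much larger is it than $r_*(x)$?

Asymptotic statements refer to a fixed $s$ and to any sequence of triples $(n,M,x)$ such that
$$
M\to\infty,\qquad \frac{L+x}{n}\to0,\qquad \liminf x>0 . \tag{1}
$$
The answer involves the function
$$
\Psi_s(L,x)=\inf_{0<m\le s}(1+m)\Big(L+\frac xm\Big)=
\begin{cases}(\sqrt L+\sqrt x)^2&\text{if }x\le s^2L,\\[2pt] (1+1/s)(sL+x)&\text{if }x\ge s^2L.\end{cases} \tag{2}
$$
In the rest of this section we work under (G).

**Definition 1 (Aggregation procedure).**

**(0. Initialization)** Given $x>0$, put $m=\min\{s,\max(1,\sqrt{x/L})\}$.

**(1. Penalty)** If $x>L$, put $\psi=0\in\mathbb R^M$. If $x\le L$, let $p_j=\frac{\gamma}{2\sigma}(f_j(X_i))_{i\le n}$, let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and let $\psi$ minimize
$$
Z(\psi)=\int_{\mathbb R^n}\max_j\,e^{-\psi_j}\varphi(y-p_j)\,dy\qquad\text{subject to }\sum_j\psi_j=0. \tag{3}
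$$
In both cases put $\operatorname{pen}(j)=4\sigma^2\psi_j/(\gamma n)$.

**(2. Aggregation)** Return $\tilde f=g_T$, where $T$ is any local minimizer of
$$
C(T)=R_n(g_T)+\frac{V(T)}{1+m}+\frac1s\sum_{l=1}^s\operatorname{pen}(i_l). \tag{4}
$$
Here "local" means that changing a single entry of $T$ cannot decrease $C$.

The criterion (4) is that of $Q$-aggregation (Rigollet, 2012; Dai et al., 2012), restricted to weights that are multiples of $1/s$. The penalty does not depend on the $Y_i$. It gives equal mass to the $M$ cells on which the maximum in (3) is attained, in the spirit of the power diagrams with prescribed masses of Aurenhammer et al. (1998).

**Theorem 1.** *Under* (G), *for all $n$, $M$, $s$ and $x>0$, the aggregate of Definition 1 satisfies, with probability at least $1-e^{-x}$,*
$$
R(\tilde f)\le\min_{f\in F}R(f)+\frac{s}{s-1}\,\frac{2\sigma^2\,\Psi_s(L,x)}{n}.
$$
*The procedure is the same for all $x\le L$, and this procedure also satisfies*
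$$
\mathbb E R(\tilde f)\le\min_{f\in F}R(f)+\frac{s}{s-1}\,\frac{2\sigma^2\log M}{n}.
$$

**Remark 1.** For $x>L$ the procedure does not use $\sigma$, and it is the same for all $x\ge s^2L$. Problem (3) is convex, but we make no claim about the cost of solving it.

### 2.2 The two-point aggregate

For $s=2$ the aggregate is a midpoint $(f_i+f_k)/2$, and
$$
2C(i,k)=R_n(f_i)+R_n(f_k)+\operatorname{pen}(i)+\operatorname{pen}(k)-\frac{m}{2(1+m)}\|f_i-f_k\|_n^2 .
$$
The procedure looks for two functions that fit well and are far apart. A local minimizer is found by improving $i$ and $k$ in turn until neither can be improved. For $x\le4\log M$ the residue is $4\sigma^2(\sqrt{\log M}+\sqrt x)^2/n$.

A midpoint estimator with a preselection step was studied by Kanade et al. (2024). No preselection or splitting is needed here. When $m=s$ and the penalty is zero, Lemma 1 below gives
$$
R_n(\tilde f)+\frac{s-1}{s+1}\,\|\tilde f-f\|_n^2\le R_n(f)\qquad\text{for all }f\in F. \tag{5}
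$$
For $s=2$ the constant is $1/3$. Liang et al. (2015) proved such an inequality for the star algorithm, with the constant $1/18$.

### 2.3 Optimality of the constant

**Theorem 2.** *Under* (G) *and* (1),
$$
r_s(x)\ge(1-o(1))\frac{s}{s-1}\frac{2\sigma^2\Psi_s(L,x)}{n},\qquad \bar r_s\ge(1-o(1))\frac{s}{s-1}\frac{2\sigma^2L}{n}.
$$
*These bounds remain true if the $s$ non-zero coefficients may be arbitrary real numbers. Moreover, $r_*(x)\ge(1-o(1))\,2\sigma^2(\sqrt L+\sqrt x)^2/n$.*

The proof reads the support of the aggregate as a list of $s$ guesses for the best function. Formula (2) is the inverse of the classical error exponent for list decoding of orthogonal signals (Elias, 1957; Shannon et al., 1967; Gallager, 1968), with $m$ in the role of Gallager's parameter. Theorem 1 says that no dictionary is harder than an orthogonal one.

Theorem 1 allows $s>M$. Letting $s\to\infty$ gives $r_*(x)\le2\sigma^2(\sqrt L+\sqrt x)^2/n$, which supplies the benchmark in Question 1.

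**Corollary 1.** *Under* (G) *and* (1), *both bounds of Theorem 1 are asymptotically exact, and*
$$
\frac{r_s(x)}{r_*(x)}\sim
\begin{cases}\dfrac{s}{s-1}&\text{if }x\le s^2L,\\[8pt] \dfrac{s+1}{s-1}\,\dfrac{sL+x}{(\sqrt L+\sqrt x)^2}&\text{if }x\ge s^2L.\end{cases}
$$

The second expression increases with $x/L$, from $s/(s-1)$ to $(s+1)/(s-1)$. In particular, no fixed number of coefficients is free.

## 3 Bounded regression on a random design

Under (B), Step 2 of Definition 1 remains sharp at high confidence. For moderate confidence we use a randomized procedure. We describe it for $b=1/2$, which is reached by dividing $Y$ and $F$ by $2b$.

**Definition 2 (Sequential procedure).**

**(0. Initialization)** Choose $\varepsilon=0$ or $\varepsilon\in[1/n,1/4]$. Put $n_2=\lceil\varepsilon n\rceil$, $n_1=n-n_2$ and
$$
\lambda=\frac{\varepsilon}{36},\qquad c=\frac{1+12\lambda}{s},\qquad\eta=\frac{1-c-12\lambda}{2}.
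$$

**(1. Weights)** Let $w_1$ be uniform on $\{1,\dots,M\}$. For $t\le n_1$, put $\bar f_t=\sum_iw_t(i)f_i$, $u_t=Y_t-\bar f_t(X_t)$ and $d_{t,i}=(f_i-\bar f_t)(X_t)$, and define the probability
$$
w_{t+1}(i)\propto w_t(i)\big(1+\eta(2u_td_{t,i}-c\,d_{t,i}^2)\big).
$$

**(2. Candidates)** Put $\rho=n_1^{-1}\sum_{t\le n_1}w_t^{\otimes s}$ and $\hat f=\sum_T\rho(T)g_T$.

**(3. Aggregation)** Return $\tilde f=g_T$, where $T$ is drawn from
$$
\hat\rho(T)\propto\rho(T)\exp\Big(-\lambda\sum_{i>n_1}\big[(Y_i-g_T(X_i))^2+4\lambda(g_T-\hat f)^2(X_i)\big]\Big).
$$

Step 1 is a variant of the Prod update of Cesa-Bianchi et al. (2007), and its factors are positive by Lemma 5. Second-order updates were used to obtain deviation bounds by Wintenberger (2017). Step 2 is Maurey's sampling argument (Pisier, 1981), and Step 3 is analysed as in Catoni (2007).

**Theorem 3.** *Assume* (B).

(i) *With $\varepsilon=0$, the aggregate of Definition 2 satisfies $\displaystyle\mathbb E\,\mathcal E(\tilde f)\le\frac{s}{s-1}\frac{8b^2L}{n}$.*

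(ii) *With $\varepsilon\in[1/n,1/4]$ it satisfies, for every $x>0$, with probability at least $1-e^{-x}$,*
$$
\mathcal E(\tilde f)\le\frac{8b^2}{n}\Big(\frac{s}{s-1}\,\frac{L}{1-3\varepsilon}+\frac{45(x+\log3)}{\varepsilon^2}\Big).
$$

(iii) *Step 2 of Definition 1, with $m=s$ and no penalty, gives for every $x>0$, with probability at least $1-e^{-x}$,*
$$
\mathcal E(\tilde f)\le\frac{s+1}{s-1}\,\frac{8b^2(sL+x)}{n}.
$$

(iv) *Under* (1), *$\displaystyle r_s(x)\ge(1-o(1))\frac{s}{s-1}\frac{8b^2\Psi_s(L,x)}{n}$ and $\displaystyle\bar r_s\ge(1-o(1))\frac{s}{s-1}\frac{8b^2L}{n}$.*

The lower bounds (iv) are therefore attained in expectation, for $x\ge s^2L$, and for $x=o(L)$, where one takes $\varepsilon=((x+2)/L)^{1/3}$. In particular, at any fixed confidence level, the best possible residue in the bounded two-coefficient oracle inequality of Gaïffas and Lecué is
$$
(16+o(1))\,\frac{b^2\log M}{n}.
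$$

**Remark 2.** When $x/L$ has a limit in $(0,s^2)$, the bounds of Theorem 3 differ by a constant factor. We expect (iv) to be exact there too, but we have not proved it. Unlike Theorem 2, part (iv) is proved for convex weights only.

## 4 Proofs of the main results

In the upper bounds, $j$ is the index of a minimizer of $R$ over $F$. Under (G) we identify a function with the vector of its values divided by $\sigma$, and $|\cdot|$ denotes the Euclidean norm.

### 4.1 Proof of Theorem 1

Put $c=\gamma/(1+m)$ and $u_i=c(f_i-f_j)$, and define
$$
H(T)=\frac1s\sum_{l}\Big(\langle\xi,u_{i_l}\rangle-\frac{|u_{i_l}|^2}2\Big)-\frac{m-1}{2s(s-1)}\sum_{k\ne l}\langle u_{i_k},u_{i_l}\rangle. \tag{6}
$$
Expanding the squares gives
$$
\frac{n}{\sigma^2}\mathcal E(g_T)=\frac n{\sigma^2}\big(R_n(g_T)-R_n(f_j)\big)+2\langle\xi,g_T-f_j\rangle .
$$
By Lemma 1, the selected tuple therefore satisfies
$$
\frac{cn}{2\sigma^2}\,\mathcal E(\tilde f)\le H(T)+\psi_j-\frac1s\sum_l\psi_{i_l}. \tag{7}
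$$
We have used that either $\psi=0$ or $c=\gamma/2$.

Suppose that $x\le L$. Then $m=1$ and $u_i=p_i-p_j$, so the right-hand side of (7) is at most the variable $U$ of Lemma 2. Thus $\mathcal E(\tilde f)\le4\sigma^2U/(\gamma n)$, and $\mathbb EU\le L/2$ gives the bound in expectation. Take $t=2\sqrt x/(\sqrt L+\sqrt x)\le1$. By Lemma 2 and Markov's inequality, with probability at least $1-e^{-x}$,
$$
U\le\frac{L}{2-t}+\frac xt=\frac{(\sqrt L+\sqrt x)^2}{2}.
$$

Suppose now that $x>L$. Then $\psi=0$ and $m\in(1,s]$. By Lemma 3 and Markov's inequality, $\max_TH(T)\le L+x/m$ with probability at least $1-e^{-x}$. On this event
$$
\mathcal E(\tilde f)\le\frac{2\sigma^2}{\gamma n}(1+m)\Big(L+\frac xm\Big),
$$
and our $m$ attains the infimum in (2). ∎

### 4.2 Proof of Theorem 2

Fix $\delta\in(0,1)$, and take $t$ and $e_1,\dots,e_M$ from Lemma 4(b) with $K=s$. Put $a=t/\gamma$ and $h=na$. In $\mathbb R^{n-1}\times\mathbb R$, consider the dictionary $f_k=(ae_k,h)$ and the $M$ regression vectors $f_0=(te_j,h)$, $j\le M$. The last observation carries no information on $j$.

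Let $g=\sum_k\theta_kf_k$ have at most $s$ non-zero real coefficients, with sum $z$. We always have
$$
\frac n{\sigma^2}\mathcal E(g)\ge|g-f_0|^2-(a-t)^2\ge-(a-t)^2. \tag{8}
$$
The Gram matrix of at most $s+1$ of the $e_k$ has smallest eigenvalue $1-o(1)$, uniformly. If $\theta_j=0$, the inequality $\sum_k\theta_k^2\ge z^2/s$ then gives
$$
|g-f_0|^2\ge h^2(z-1)^2+(1-o(1))\Big(\frac{a^2z^2}{s}+t^2\Big)\ge(1-o(1))\Big(\frac{a^2}s+t^2\Big),
$$
where we minimized over $z$ and used $h/a\to\infty$. In this case
$$
\frac n{\sigma^2}\mathcal E(g)\ge2at-\gamma a^2-o(t^2)=(1-o(1))\frac{t^2}{\gamma}. \tag{9}
$$

Apply Lemma 4 to the support of the aggregate. For some $j$, (9) holds with probability greater than $e^{-x}$. Since $t^2=2(1-\delta)\Psi_s(L,x)$ and $\delta$ is arbitrary, the bound on $r_s(x)$ follows. For $x=1$ the probability of (9) tends to one, and (8) shows that the complementary event contributes at least $-o(t^2)$ to the expectation. This gives the bound on $\bar r_s$.

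For $r_*(x)$, use Lemma 4(b) with an integer $K\ge2/\delta$, and take $a=t$. Then $f_0=f_j$ and $n\mathcal E(g)/\sigma^2=|g-f_j|^2$. For any vector $g$, the average of $|g-f_k|^2$ over $K+1$ distinct indices is at least its value at their centroid, which is $t^2(1-\frac1{K+1}-o(1))$. Hence the list $\{k:|g-f_k|^2\le(1-\delta)t^2\}$ eventually has at most $K$ elements. For some $j$, it misses $j$ with probability greater than $e^{-x}$. We conclude with $\Psi_K(L,x)\ge(\sqrt L+\sqrt x)^2$. ∎

### 4.3 Proof of Theorem 3

For (i)–(iii) we take $b=1/2$, so that $8b^2=2$ and all residuals lie in $[-1,1]$. Put
$$
\mathcal L_T=(Y-g_T(X))^2-(Y-f_j(X))^2,\qquad\Delta_T=(g_T-f_j)^2(X).
$$
We write $P$ for expectation in $(X,Y)$, so that $P\mathcal L_T=\mathcal E(g_T)$, and $\pi[\cdot]$ for the average over $T$ under a probability $\pi$.

Apply Lemma 5 with $c=1$, $u=Y-f_j(X)$ and $v=Y-g_T(X)$. For $\tau\in[0,1/2]$ it gives $\exp(-\tau\mathcal L_T-2\tau^2\Delta_T)\le1-\tau\mathcal L_T$, and therefore
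$$
P\exp\big(\tau(P\mathcal L_T-\mathcal L_T-2\tau\Delta_T)\big)\le1. \tag{10}
$$

*Proof of* (iii). Take $2\tau=(s-1)/(s+1)$. By (10) and a union bound, with probability at least $1-e^{-x}$, all $M^s$ tuples satisfy
$$
P\mathcal L_T\le R_n(g_T)-R_n(f_j)+2\tau\|g_T-f_j\|_n^2+\frac{sL+x}{\tau n}.
$$
The claim follows from (5).

*Proof of* (i). We first derive an inequality valid for every $\varepsilon$. Let $V_t=\sum_iw_t(i)d_{t,i}^2$. The normalizing factor in Step 1 is $1-\eta cV_t\le e^{-\eta cV_t}$. Since $w_{n_1+1}(j)\le1$ and $w_1(j)=1/M$, Lemma 5 yields
$$
\sum_{t\le n_1}\big(2u_td_{t,j}-(c+2\eta)d_{t,j}^2+cV_t\big)\le\frac L\eta .
$$
At the point $(X_t,Y_t)$ we have
$$
w_t^{\otimes s}[\mathcal L]=2u_td_{t,j}-d_{t,j}^2+\frac{V_t}s,\qquad w_t^{\otimes s}[\Delta]=d_{t,j}^2+\frac{V_t}s .
$$
By the choice of $c$ and $\eta$, the previous inequality becomes
$$
\sum_{t\le n_1}w_t^{\otimes s}[\mathcal L+12\lambda\Delta](X_t,Y_t)\le\frac L\eta. \tag{11}
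$$
If $\varepsilon=0$, then $\lambda=0$, $\eta=\gamma/2$, $n_1=n$ and $\hat\rho=\rho$. Since $w_t$ depends only on earlier observations, taking expectations in (11) proves (i).

*Proof of* (ii). Let $h_T=\mathcal L_T+8\lambda\Delta_T$. With $d=\sqrt{\Delta_T}\le1$ we have $|\mathcal L_T|\le d(2-d)$, hence $|h_T|\le2d$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$
\exp(\pm\lambda h_T-4\lambda^2\Delta_T)\le1\pm\lambda h_T .
$$
By Jensen's inequality, every fixed $\pi$ therefore satisfies
$$
P\exp\big(\pm\lambda(\pi[h]-P\pi[h])-4\lambda^2\pi[\Delta]\big)\le1. \tag{12}
$$
Put $x'=x+\log3$, and let $P_2$ be the empirical measure of the last $n_2$ observations. Each of the next three inequalities holds with probability at least $1-e^{-x'}$.

First, (12) with the minus sign and $\pi=w_t^{\otimes s}$ defines a supermartingale in $t$. Markov's inequality and (11) give
$$
P\rho[h]\le\frac{L}{\eta n_1}+\frac{x'}{\lambda n_1}. \tag{13}
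$$
Second, conditionally on the first $n_1$ observations, (12) with the plus sign gives
$$
P_2\,\rho[\mathcal L+4\lambda\Delta]\le P\rho[h]+\frac{x'}{\lambda n_2}. \tag{14}
$$
Third, for $T$ drawn from $\hat\rho$, the variable
$$
\frac{\rho(T)}{\hat\rho(T)}\exp\Big(\lambda n_2\big(P\mathcal L_T-P_2(\mathcal L_T+2\lambda\Delta_T)\big)\Big)
$$
has expectation at most one by (10). Hence
$$
P\mathcal L_T\le P_2(\mathcal L_T+2\lambda\Delta_T)+\frac{\log(\hat\rho(T)/\rho(T))+x'}{\lambda n_2}. \tag{15}
$$

Let $J_T=P_2(\mathcal L_T+4\lambda(g_T-\hat f)^2)$. Then $\hat\rho\propto\rho\,e^{-\lambda n_2J}$, and Jensen's inequality gives $\log(\hat\rho(T)/\rho(T))\le\lambda n_2(\rho[J]-J_T)$. We also have
$$
\Delta_T\le2(g_T-\hat f)^2+2(\hat f-f_j)^2,\qquad\rho[\Delta]=\rho[(g-\hat f)^2]+(\hat f-f_j)^2 .
$$
So (15) implies $P\mathcal L_T\le P_2\,\rho[\mathcal L+4\lambda\Delta]+x'/(\lambda n_2)$. With (13) and (14), this gives
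$$
\mathcal E(\tilde f)\le\frac L{\eta n_1}+\frac{x'}{\lambda n_1}+\frac{2x'}{\lambda n_2}.
$$
Finally $2\eta\ge(1-\varepsilon)\gamma$, $n_1\ge(1-2\varepsilon)n$ and $n_2\ge\varepsilon n$. The right-hand side is thus at most $2L/((1-3\varepsilon)\gamma n)+90x'/(\varepsilon^2n)$.

*Proof of* (iv). We now take $b=1$. Fix $\delta\in(0,1)$, let $Y=1$, and let $X=\zeta$ be the sign vector of Lemma 4(a) with $K=s$. Put $a=2t/(\gamma\sqrt n)$, which tends to zero, and
$$
f_k(\zeta)=-1+a(1+\zeta_k).
$$
Up to an affine map, this is the Rademacher dictionary that Gaïffas and Lecué use against empirical risk minimization in the preprint version of their paper. For convex weights $\theta$, under $P_j$,
$$
R\Big(\sum_k\theta_kf_k\Big)-R(f_j)=\frac{2(2-a)at}{\sqrt n}(1-\theta_j)-a^2\Big(1-\sum_k\theta_k^2\Big).
$$
This is always at least $-a^2$. If $\theta$ is $s$-sparse and $\theta_j=0$, it is at least $4(1-a)t^2/(\gamma n)$. These two bounds replace (8) and (9), and Lemma 4 gives the conclusion as in Section 4.2. ∎

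## Appendix A. Tools

### A.1 A result from the literature

**Theorem 4 (Chen, 2023).** *Let $U:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, and let $\xi$ be a standard Gaussian vector. Then $\Phi(t)=t^{-1}\log\mathbb Ee^{tU(\xi)}$, with $\Phi(0)=\mathbb EU(\xi)$, is convex on $\mathbb R$.*

We recall the argument. Let $B$ be a Brownian motion, and let $v$ range over square integrable, progressively measurable processes. The variational formula of Boué and Dupuis (1998) and Borell (2000) gives
$$
\Phi(t)=\sup_v\mathbb E\Big[U\Big(B_1+t\int_0^1v\Big)-\frac t2\int_0^1|v|^2\Big]\qquad(t>0),
$$
$$
\Phi(t)=\inf_v\mathbb E\Big[U\Big(B_1+\int_0^1v\Big)+\frac1{2|t|}\int_0^1|v|^2\Big]\qquad(t<0).
$$
The first expression is a supremum of convex functions of $t$. The second is the infimum over $v$ of a jointly convex function of $(v,t)$. So $\Phi$ is convex on both half-lines, and it is smooth on $\mathbb R$.

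### A.2 Technical lemmas

**Lemma 1.** *Let $T$ be a local minimizer of* (4), *for any $m\in[1,s]$ and any penalty. Fix $j$, and put $v_l=f_{i_l}-f_j$ and*
$$
A=\frac1s\sum_l\|v_l\|_n^2,\qquad W=\frac1{s(s-1)}\sum_{k\ne l}\langle v_k,v_l\rangle_n .
$$
*Then*
$$
R_n(g_T)-R_n(f_j)+\frac{\gamma}{1+m}\big(A+(m-1)W\big)\le\operatorname{pen}(j)-\frac1s\sum_l\operatorname{pen}(i_l).
$$

*Proof.* Put $\kappa=1/(1+m)$, $V=V(T)$, $D=\|g_T-f_j\|_n^2$ and $E=R_n(f_j)-R_n(g_T)$. Since $s^{-1}\sum_lR_n(f_{i_l})=R_n(g_T)+V$, we have
$$
C(T)=(1-\kappa)R_n(g_T)+\frac1s\sum_l\big(\kappa R_n(f_{i_l})+\operatorname{pen}(i_l)\big).
$$
Replacing $i_l$ by $j$ changes $g_T$ into $g_T-v_l/s$ and does not decrease $C$. Summing these $s$ increments gives
$$
0\le(1-\kappa)\Big(E-D+\frac As\Big)+\kappa(E-V)+\operatorname{pen}(j)-\frac1s\sum_l\operatorname{pen}(i_l).
$$
Now substitute $D=A/s+\gamma W$ and $V=A-D=\gamma(A-W)$. ∎

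Since $A+(s-1)W=sD$, the case $m=s$ gives (5).

**Lemma 2.** *Let $p_1,\dots,p_M\in\mathbb R^n$ be distinct. Problem* (3) *has a solution $\psi$. For every $j$, the variable*
$$
U=\max_i\Big(\langle\xi,p_i-p_j\rangle-\frac{|p_i-p_j|^2}{2}-\psi_i+\psi_j\Big)
$$
*satisfies $\mathbb EU\le L/2$ and $\mathbb Ee^{tU}\le M^{t/(2-t)}$ for $0<t\le1$.*

*Proof.* The function $Z$ is continuous and $Z(\psi)\ge\max_ie^{-\psi_i}$, so it has a minimizer on the hyperplane $\sum_i\psi_i=0$. Let $q$ be the integrand in (3), and let $\Omega_i$ be the set where the maximum is attained at $i$. Ties lie in finitely many hyperplanes, so dominated convergence gives $\partial Z/\partial\psi_i=-\int_{\Omega_i}q$. At the minimizer these derivatives are equal, hence $\int_{\Omega_i}q=Z/M$ for all $i$.

We have $e^U=e^{\psi_j}q(p_j+\xi)/\varphi(\xi)$, and $U=0$ exactly when $p_j+\xi\in\Omega_j$. Therefore
$$
\mathbb Ee^U=e^{\psi_j}Z=M\,\mathbb P(U=0).
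$$
This settles the case $t=1$. For $0\le t<1$, write
$$
t=\frac1{2-t}\cdot1+\frac{1-t}{2-t}\cdot(t-1).
$$
Since $U$ is a convex Lipschitz function of $\xi$, Theorem 4 gives
$$
\Phi(t)\le\frac{\log\mathbb Ee^U-\log\mathbb Ee^{-(1-t)U}}{2-t}\le\frac{\log\mathbb Ee^U-\log\mathbb P(U=0)}{2-t}=\frac L{2-t}.\qquad∎
$$

**Lemma 3.** *For any vectors $u_1,\dots,u_M$ and any real $m\in[1,s]$, the variables* (6) *satisfy $\mathbb E\max_Te^{mH(T)}\le M^m$.*

*Proof.* Put $S_T=\sum_lu_{i_l}$, $K_T=\sum_{k\ne l}\langle u_{i_k},u_{i_l}\rangle$, $\theta=(m-1)/(s-1)$ and $a=m/s$. Then $\theta\in[0,1]$ and $1-a=\gamma(1-\theta)$. For a Brownian motion $B$, define
$$
N_t=\sum_T\exp\Big(\langle B_t,S_T\rangle-\frac t2\sum_l|u_{i_l}|^2-\frac{t\theta}2K_T\Big).
$$
With $\xi=B_1$ we have $\max_Te^{mH(T)}\le N_1^a$, while $N_0^a=M^m$. It is enough to prove that $N_t^a$ is a supermartingale.

Let $G_t$ be the probability on tuples proportional to the terms of $N_t$. Since $|S_T|^2=\sum_l|u_{i_l}|^2+K_T$, Itô's formula gives
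$$
\frac{dN_t}{N_t}=\langle G_t[S],dB_t\rangle+\frac{1-\theta}2\,G_t[K]\,dt .
$$
The drift of $N_t^a$ is therefore
$$
\frac{a(1-\theta)}2\,N_t^a\,\big(G_t[K]-\gamma|G_t[S]|^2\big). \tag{16}
$$

The measure $G_t$ is exchangeable. Let $G_t'$ be the product of its $s$ identical marginals, so that $G_t'[K]=\gamma|G_t[S]|^2$. If $t\theta=0$, then $G_t=G_t'$. Otherwise, recall that $G_t$ maximizes, among all probabilities on tuples, the mean of the exponent plus the entropy. Passing from $G_t$ to $G_t'$ preserves the mean of every term that involves a single entry of $T$, and does not decrease the entropy. Hence $G_t[K]\le G_t'[K]$.

In both cases (16) is non-positive. So $N_t^a$ is a non-negative local supermartingale, hence a supermartingale. ∎

**Lemma 4.** *Fix an integer $K\ge1$ and $\delta\in(0,1)$. Assume* (1) *and put $t^2=2(1-\delta)\Psi_K(L,x)$. Consider one of the following families $(P_j)_{j\le M}$.*

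(a) *$P_j$ is the law of $n$ independent copies of a vector $\zeta\in\{-1,1\}^M$ with independent coordinates and $\mathbb E\zeta_k=tn^{-1/2}\mathbf 1_{k=j}$.*

(b) *$P_j=\mathcal N(te_j,I_{n-1})$, for suitably chosen unit vectors with $\max_{k\ne l}|\langle e_k,e_l\rangle|\to0$.*

*Let $\pi^*$ be the infimum of $M^{-1}\sum_jP_j(j\notin\Lambda)$ over all data-dependent, possibly randomized, lists $\Lambda$ of at most $K$ indices. Then eventually $\pi^*>e^{-x}$, and $\pi^*\to1$ if $x=o(L)$.*

*Proof.* Put $N=L+x$ and $d=n-1$. In (a), let $S_k$ be $n^{-1/2}$ times the sum of the $k$-th coordinates. In (b), let $S_k=\langle y,e_k\rangle$, where $y$ is the observation, and for now draw the $e_k$ independently and uniformly on the sphere.

Up to a factor that does not depend on $j$, the likelihood of $P_j$ is a fixed increasing function of $S_j$. So an optimal list consists of the indices of the $K$ largest $S_k$. By symmetry, $\pi^*$ (averaged over the $e_k$ in case (b)) is at least
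$$
\bar\pi=P_1\big(S_k>S_1\text{ for at least }K\text{ indices }k\big).
$$
We show that eventually $\bar\pi>e^{-x}+e^{-2N}$, and that $\bar\pi\to1$ if $x=o(L)$. Passing to subsequences, we may assume that $L/N\to\alpha$ and $x/N\to\beta$. Then $t/\sqrt{2N}\to\tau$, where $\tau^2=(1-\delta)\Psi_K(\alpha,\beta)$.

Fix $a>0$ and let $E$ be the event $\{S_1\le a\sqrt{2N}\}$. In (b), also require that the component of $y$ orthogonal to $e_1$ have squared norm at least $d-d^{3/4}$. This requirement is independent of $S_1$, and its probability tends to one. Under $P_1$, the following hold.

1. If $a>\tau$, then $P_1(E)\to1$.
2. If $c>0$ and $a+c>\tau$, then $P_1(E)\ge e^{-(c^2+o(1))N}$.
3. Condition on $S_1$ in (a), and on $(y,e_1)$ in (b). On $E$, the events $\{S_k>a\sqrt{2N}\}$, $k\ge2$, are independent, each with probability at least $p=e^{-(a^2+o(1))N}$.

The first fact is Chebyshev's inequality. In (a), the other two follow from the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), because $N/n\to0$ implies $N^{-1}\log\mathbb Ee^{z\sqrt N(S_k-\mathbb ES_k)}\to z^2/2$ for every real $z$. In (b), the second fact is a Gaussian tail estimate. The third follows by integrating the density of $S_k/|y|$, which is of order $\sqrt d\,(1-u^2)^{(d-3)/2}$, over an interval of length $d^{-1/2}$ above the threshold.

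Form $K$ disjoint groups of $M'=\lfloor(M-1)/K\rfloor$ indices $k\ge2$. Requiring one exceedance in each group gives
$$
\bar\pi\ge P_1(E)\,\big(1-e^{-M'p}\big)^K. \tag{17}
$$
If $\beta=0$, then $\alpha=1$ and $\tau<1$. Any $a\in(\tau,1)$ makes both factors in (17) tend to one. This is enough, since $\liminf x>0$.

If $\beta>0$, choose
$$
(a,c_*)=(\sqrt\alpha,\sqrt\beta)\ \text{ if }\beta\le K^2\alpha,\qquad a^2=\frac{\beta+K\alpha}{K(K+1)},\ \ c_*=Ka\ \text{ otherwise.}
$$
In both cases $a>0$, $a^2\ge\alpha$, $c_*^2+K(a^2-\alpha)=\beta$ and $(a+c_*)^2=\Psi_K(\alpha,\beta)$. Take $c\in(0,c_*)$ with $a+c>\tau$. Since $1-e^{-z}\ge\min(z,1)/2$, (17) gives
$$
\bar\pi\ge\exp\big(-(c^2+K(a^2-\alpha)+o(1))N\big).
$$
The constant in the exponent is smaller than $\beta\le1$, which proves the claim on $\bar\pi$.

It remains to fix the vectors in (b). By the spherical cap bound, $\max_{k\ne l}|\langle e_k,e_l\rangle|$ exceeds $\sqrt{8N/d}$ with probability at most $M^2e^{-4N}\le e^{-2N}$. Hence some configuration has all inner products at most $\sqrt{8N/d}\to0$ in absolute value, and has $\pi^*\ge\bar\pi-e^{-2N}$. ∎

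**Lemma 5.** *Let $u,v\in[-1,1]$, $d=u-v$, $c\in[0,1]$, $\tau\in[0,1/2]$ and $z=\tau(2ud-cd^2)$. Then $z\ge-1/2$ and $\log(1+z)\ge z-2\tau^2d^2$.*

*Proof.* Since $z$ is affine in $c$ and the logarithm is concave, it suffices to treat $c=1$ and $c=0$. We use the inequality $z-\log(1+z)\le z^2/(2(1-z_-))$ for $z>-1$, where $z_-=\max(-z,0)$.

For $c=1$ we have $z=\tau d(u+v)$ and $|u+v|\le2-|d|$. Hence $z^2\le4\tau^2d^2(1-|d|/2)^2$ and
$$
1-z_-\ge1-|d|+\frac{d^2}2\ge\max\Big\{\frac12,\Big(1-\frac{|d|}2\Big)^2\Big\}.
$$

For $c=0$ we have $z^2=4\tau^2u^2d^2$, which settles the case $z\ge0$. If $z<0$, then $|u|+|d|=|v|\le1$. So $z_-\le|u||d|\le1/4$ and $1-z_-\ge1-|d|\ge u^2$. ∎
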